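# Learning Probabilistic Subsequential Transducers from One Unsegmented Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a probabilistic subsequential transducer can be learned from a single example: one random text and its translation, with no sentence boundaries in the translation. It can, unless all sentences translate to powers of one word. Given the underlying automaton, with $m$ edges each used by a sentence with probability at least $\mu$, a text of $\tilde O(m/\mu)$ sentences determines the transduction. The bound is independent of the output lengths and optimal up to logarithmic factors. When probabilistic queries on the observed text tell the edges apart, we identify the target exactly in polynomial time. As a consequence, almost all long words are periodicity forcing, and the shortest such words on $k$ letters have length $k^{2+o(1)}$.

**Keywords:** transducer learning, probabilistic queries, sentence alignment, periodicity forcing words

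## 1. Introduction

A transducer learner is usually given a list of sentences, each paired with its translation. Parallel texts do not come in this form: somebody has had to cut them into matching pieces.

The model of Akram, de la Higuera and Eckert (2012) suggests that the cutting may be unnecessary. In their probabilistic subsequential transducers (PSTs), every end-marker edge returns to the initial state. The machine can therefore run on, producing a text and one unbroken output string. Their learner may also ask for the probability of any observed prefix, and for generic probabilities the answers reveal the edge that produced each input letter. They do not reveal where in the output that edge wrote. *Can a PST be learned from a single run?*

Outputs may be empty, may differ in length and need not form a code, so the two strings drift apart. Even deciding whether some morphism maps one given word to another is NP-complete (Ehrenfeucht and Rozenberg, 1979).

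The learning guarantees known to us all assume some synchronization. Ostia (Oncina et al., 1993), the algorithm Apti of Akram et al., and the query learner of Vilar (1996) receive separate pairs. So does the algorithm of Jardine et al. (2014), the closest to ours in aim, which learns the outputs of a known automaton. Freund et al. (1997) learn from a random walk, but see one output at every step. Sentence alignment is a classical task in machine translation (Gale and Church, 1993). Our use of fluctuating letter counts resembles the heuristic of Fung and Church (1994), which has no guarantee of exact recovery.

For morphisms, the uniqueness part of our question is the dual Post correspondence problem. A word is *periodicity forcing* if two distinct morphisms can agree on it only when both are periodic. Culik and Karhumäki (1980) found binary examples, and the binary classification is a continuing project (Holub and Sýkora, 2018). Day, Reidenbach and Schneider (2014, 2015) constructed families of examples over every alphabet. We know of no earlier result on typical words over general alphabets.

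We prove that one random text distinguishes all aperiodic choices of outputs at once, including outputs chosen after seeing the text (Theorem 6). We give a polynomial-time learner for PSTs whose edges are told apart by the queries (Theorem 8). Every aperiodic PST is identified in the limit (Corollary 9). Section 5 shows that the hypotheses cannot be dropped, and Section 6 applies the result to periodicity forcing words.

## 2. Definitions and Notations

We write $|z|_\alpha$ for the number of occurrences of the letter $\alpha$ in $z$. The symbols $C,c$ denote positive absolute constants, which may change between occurrences.

### 2.1. Sources and Labellings

**Definition 2.1.** A *source* is a deterministic finite automaton over $\Sigma\cup\{\sharp\}$, with initial state $q_0$ and edge set $E$. The edges have positive probabilities, summing to one at each state, and all $\sharp$-edges lead to $q_0$. A *sentence* is a path from $q_0$ that ends with its first $\sharp$-edge. Every edge must lie on a sentence.

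A *labelling* is a map $h:E\to\Omega^*$, extended to paths by concatenation. A *PST* is a source with a labelling.

When reasoning inside one sentence, we let the $\sharp$-edges end in an extra state $q_f$. Let $X$ be a random sentence, and let $n_e$ count its uses of $e$. Put $\nu_e=\mathbb E\,n_e$, $\mu_e=\Pr(n_e>0)$, and
$$m=|E|,\qquad \mu=\min_e\mu_e,\qquad \Lambda=\mathbb E|X|,\qquad M=\max_e|h(e)|.$$

Two labellings are *equivalent* if they agree on every sentence. A labelling is *periodic* if the images of all sentences are powers of one word, and *aperiodic* otherwise.

A source is *separated* if no two edges have both the same input letter and the same probability. This holds almost surely if every state has at least two outgoing edges and the states draw their probability vectors independently from densities.

### 2.2. Texts

A *text* of size $N$ is a concatenation $w=X_1\cdots X_N$ of independent sentences. The learner receives the input string of $w$ and the single string $y=h(w)$. It may ask *extended prefix language queries* (EXPQ) on prefixes of the observed sentences. Such a query returns the probability that a random sentence begins with the given input string.

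**Definition 2.2.** A text $w$ is *rigid* if any two labellings $g,h$, over any finite alphabet, with $g(w)=h(w)$ are equivalent or both periodic.

For a failure probability $\delta\in(0,1)$, put $\lambda=\ln\big(2mN\Lambda/(\mu\delta)\big)$.

A *weight* is a vector $f\in\mathbb R^E$, extended additively to paths. Its mean and standard deviation on $X$ are $\bar f$ and $\sigma(f)$. We write $f(i,j]$ for the weight of the *block* $X_{i+1}\cdots X_j$.

### 2.3. Heights and Refinement

Given a nonempty $y$, define the *height* of a string $z$ at the letter $\alpha$ by
$$D_\alpha(z)=|z|_\alpha-|z|\,\frac{|y|_\alpha}{|y|}.$$
Let $D(z)$ be the vector of these heights. The *refinement* $y'$ replaces each letter $\alpha$ of $y$ by the pair $(\alpha,D(z))$, where $z$ is the prefix preceding it. Centred heights, and recoding when they vanish, adapt a method of Saarela (2017) for word equations.

A labelling $h$ is *unbalanced at $\alpha$* if the pairs $(|h(x)|_\alpha,|h(x)|)$ span $\mathbb R^2$ as $x$ ranges over sentences. It is *balanced* if there is no such letter.

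**Example 1.** Suppose that the only sentences are $a\sharp$ and $b\sharp$, with outputs $01$ and $10$. This labelling is balanced, so letter counts say nothing about which sentences occurred. Refinement turns the outputs into $AB$ and $CD$, with four distinct letters.

## 3. The Inference Algorithm

The algorithm Otti (One-Text Transducer Inference) has four phases.

**Phase 1: the source.** Query all prefixes of the observed sentences. Name each input position by its letter and the ratio of the two consecutive answers around it. These names are the edges. The state entered by an edge is represented by the set of edges that immediately follow it somewhere in the text.

**Phase 2: approximate alignment.** This phase takes an iterated refinement of $y$ and one of its letters $\alpha$. Let $Y(p)$ be the height at $\alpha$ of its prefix of length $\min(\lfloor p\rfloor,|y|)$. Put $\ell=|y|/N$ and $W=\lceil N^{1/4}\rceil$. By linear programming, find a weight $\varphi$ minimizing
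$$\max_{i\le N/2}\big|\varphi(0,i]-Y(i\ell)\big|. \tag{1}$$
For each $i\le N/2$, find an integer $p=p_i$ in $[0,3|y|/4]$ minimizing
$$\max_{t\le W}\big|Y(p+t\ell)-Y(p)-\varphi(i,i+t]\big|. \tag{2}$$

**Phase 3: exact lengths.** Find a weight $\psi$ minimizing
$$\max_{i\le N/2}\big|\psi(0,i]-p_i\big|. \tag{3}$$
For each state $q$, fix an observed proper sentence prefix $v_q$ ending in $q$, with $v_{q_0}$ empty. To the point of $w$ reached after a proper prefix $v$ of $X_j$, in state $q$, assign the output position
$$\sum_{i<j}\operatorname{round}\psi(X_i)+\operatorname{round}\big(\psi(v)-\psi(v_q)\big)+s_q. \tag{4}$$
Here $s_{q_0}=0$, and the other shifts $s_q\in\{0,\dots,|y|\}$ are unknown. The end of the text counts as the start of sentence $N+1$.

**Phase 4: the outputs.** Each edge constrains the shifts at its endpoints: all its occurrences must delimit valid intervals of $y$ that contain the same word. Repeatedly delete shift values that have no remaining partner in some constraint, treating loops as unary constraints. Give each shift its largest surviving value, and read a labelling $g$ off $y$.

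```
Algorithm 1: Otti
Input: the input string of w, and y
Output: a PST
recover the source and the path w              (Phase 1)
z ← y
repeat |y| times
    for each letter α of z
        try to compute g from z and α          (Phases 2–4)
        if g was found and g(w) = y, return the source with g
    z ← the refinement of z, with its letters renamed
report failure
```

## 4. Analysis of the Algorithm

The following conditions play the role of a characteristic sample. They do not involve the target's outputs.

**Definition 4.1.** A text is *$K$-characteristic* if:

1. It is rigid.
2. Every edge occurs at least $\mu N/2$ times, and every path of two edges occurs.
3. Each of its sentences has at most $K$ edges, and $|f(i,i+t]-t\bar f|\le K\sigma(f)\sqrt t$ for all weights and blocks.
4. For all weights $f$, all $L\ge N^{1/4}$ and all disjoint blocks $(i,i+L]$ and $(i',i'+L]$,
$$\max_{t\le L}\big|f(i,i+t]-f(i',i'+t]\big|\ge\sigma(f)\sqrt L/K.$$

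Rigidity is the main difficulty. The idea is that a deep minimum of the height of $y$ must appear in every parse of $y$. Two parses must therefore agree on the height differences between such minima, which is unlikely for two different random walks.

### 4.1. Preliminary Lemmas

**Lemma 1.**

(a) For $j\ge1$, $\mathbb E\,n_e^j\le j!\,\mu_e(\nu_e/\mu_e)^j$. With probability at least $1-2e^{-\tau}$, the number of uses of $e$ in $b$ sentences is within $\nu_e(2\sqrt{b\tau/\mu}+\tau/\mu)$ of $b\nu_e$.

(b) Every weight can be written as $f(e)=\tilde f(e)+V(q)-V(q')$ for $e:q\to q'$, with $V(q_0)=\bar f$ and $V(q_f)=0$. The partial sums of $\tilde f$ along the text form a martingale, and
$$|\tilde f(e)|\le\sigma(f)/\sqrt\mu,\qquad \mathbb E(f(X)-\bar f)^4\le C\sigma(f)^4/\mu.$$

(c) If $\sigma(f)>0$, then $f(0,b]$ lies in any given closed interval of length $s\sigma(f)\sqrt b$ with probability at most $s+C/\sqrt{\mu b}$.

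**Proof.** (a) Given $n_e>0$, the Markov property makes $n_e$ geometric with mean $\gamma=\nu_e/\mu_e$. Its $j$th rising factorial moment is then $j!\gamma^j$, which gives the first claim. For the second, apply Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) to $\pm n_e/\gamma$, with variance factor $2b\mu_e$ and scale 1.

(b) Let $V(q)$ be the expected weight of the rest of a sentence from $q$. Then $\tilde f$ has mean zero at each state, and $f(X)-\bar f=\tilde f(X)$. Hence $\sigma(f)^2=\sum_e\nu_e\tilde f(e)^2$, and $\nu_e\ge\mu$ gives the first bound. Burkholder's inequality, Minkowski's inequality and (a) give
$$\mathbb E\tilde f(X)^4\le C\,\mathbb E\Big(\sum_e n_e\tilde f(e)^2\Big)^2\le C\Big(\sum_e\|n_e\|_2\,\tilde f(e)^2\Big)^2\le 2C\sigma(f)^4/\mu.$$

(c) By (b) and Cauchy–Schwarz, $\mathbb E|\tilde f(X)|^3\le C\sigma(f)^3/\sqrt\mu$. Apply the Berry–Esseen theorem. ∎

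The next lemma handles all labellings at once. It combines the symmetrization of Vapnik and Chervonenkis (1971) with the counting of sign patterns, as in Goldberg and Jerrum (1995).

A *test* on a group of sentences with $T$ edges in total is a condition on $\theta\in\mathbb R^{4m}$. It must be determined by the signs of at most $(2T)^4$ polynomials in $\theta$ of degree at most $T$. The polynomials and the decision rule may depend on those sentences only.

**Lemma 2.** Fix an integer constant $R\ge4$, a set $\Theta\subseteq\mathbb R^{4m}$, and tests on $J$ fixed disjoint groups of sentences of $w$. Suppose that each $\theta\in\Theta$ passes each test with probability at most $1/R$. Then the probability that some $\theta\in\Theta$ passes them all is at most $e^{C_Rm\lambda}(3/R)^J$, where $C_R$ depends only on $R$.

**Proof.** Draw $R$ independent copies of each group, and declare a uniformly chosen copy to be the real one. Suppose that some $\theta$ passes all the real tests, and choose it as a function of the real groups. By Markov's inequality, with conditional probability at least $1/2$ it passes at most $2J$ other copies, and so at most $3J$ in total.

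Now condition on all the copies, but not on which are real. Consider a pattern with $k_j$ passes in group $j$ and $\sum k_j\le3J$. It contains all the real copies with probability $\prod_j(k_j/R)\le(3/R)^J$. The probability in the lemma is thus at most $2(3/R)^J$ times the expected number of patterns.

A list of $s$ polynomials of degree at most $d$ in $n$ variables has at most $(Csd)^n$ sign patterns, zero signs included (Warren, 1968; Pollack and Roy, 1993). If the copies contain $T$ edges altogether, there are at most $(CT^5)^{4m}$ patterns. Lemma 1(a) gives $\|T\|_j\le jRN\Lambda/\mu$. Take $j=20m$. ∎

**Lemma 3.** Let $w$ use every edge, and let $h$ be balanced with $y=h(w)$ nonempty. There is a labelling $h'$ with $h'(w)=y'$ that projects letter by letter onto $h$. If $h$ is aperiodic, then so is $h'$, and $y'$ has more distinct letters than $y$.

**Proof.** Balance gives $D(h(x))=0$ for every sentence $x$. Two paths from $q_0$ to the same state can be completed by a common path to concatenations of sentences. Their outputs therefore have the same height vector. So all occurrences of an edge are refined alike, and this defines $h'$. If $h'$ is periodic, so is its projection $h$.

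Suppose that $y'$ has no more distinct letters than $y$. Form a directed graph on height vectors, with an arc from $d$ to $d+D(\alpha)$ for each letter $(\alpha,d)$ of $y'$. There is exactly one arc for each letter of $y$. Since $y'$ is a closed walk, the graph has a simple cycle. Its label has height zero, so it contains every letter of $y$. The cycle is therefore the whole graph. Every $h'(x)$ is a closed walk at $0$, so $h$ is periodic. ∎

For weights $f,\xi$ and a block $I$, define
$$\operatorname{low}_{f,\xi}(I)=\min\,\big(f(v)+\xi(e)\big).$$
The minimum is over the occurrences of edges $e$ in $I$, and $v$ is the part of $w$ preceding the occurrence. A *cell* is a block of $b$ sentences. For a block $I$ made of cells, $I^-$ is obtained by removing its first four and last four cells.

**Lemma 4.** For every $\eta>0$ there are $r\ge10$ and $C_\eta\ge1$ with the following property. Let $b\ge C_\eta/\mu$, and let $I$ consist of $r$ cells. If $\sigma(f)>0$ and $|\bar f|\le\sigma(f)/(rb)$, then for every $\xi$,
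$$\Pr\big(\operatorname{low}_{f,\xi}(I)\ne\operatorname{low}_{f,\xi}(I^-)\big)\le\eta.$$

**Proof.** We may assume that $\sigma(f)=1$ and that $I$ begins the text. For $e$ leaving $q$, put $\xi'(e)=\xi(e)+V(q_0)-V(q)$. The bound on $\bar f$ shows that $f(v)+\xi(e)$ is within 1 of $\tilde f(v)+\xi'(e)$. Add a constant to $\xi$ so that $\min\xi'=0$, attained at an edge $e^*$.

Let $Z_i$ be the $\tilde f$-weight of the first $i$ cells, and put $\Delta=r^{1/3}\sqrt b$. By Lemma 1(b), the increments of $Z_i/\sqrt b$ are independent, with mean 0, variance 1 and fourth moment at most $C$. Consider the event that every cell contains $e^*$ and that, throughout each cell $i$, the martingale stays within $\Delta$ of $Z_{i-1}$. By Doob's inequality, it fails with probability at most $re^{-\mu b}+Cr^{-1/3}$.

On this event, the low of cell $i$ is within $\Delta+1$ of $Z_{i-1}$. If the low of $I$ is attained in one of the eight outer cells, it follows that
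$$\min(Z_0,Z_r)-\min_{0\le i\le r}Z_i\le8\Delta=8r^{-1/6}\sqrt{rb}. \tag{5}$$

Take any sequence of sources, weights and values $b\ge1/\mu$, with $r\to\infty$. The fourth moment bound implies Lindeberg's condition, so the walks divided by $\sqrt{rb}$ converge to Brownian motion on $[0,1]$ (Prokhorov, 1956). Its minimum is almost surely strictly below both endpoints. Hence the probability of (5) tends to zero uniformly. Choose $r$ large, and then $C_\eta$ large. ∎

**Lemma 5.** If $g$ and $h$ are inequivalent, then $\Pr(g(X)\ne h(X))\ge\mu/18$.

**Proof.** Suppose that the disagreement event $F$ has probability below $\mu/18$. Let $U_q$ be a proper sentence prefix ending in $q$, drawn in proportion to its probability. Let $U'_q$ be an independent random completion from $q$, empty if $q=q_f$. For $e:q\to q'$, the labellings disagree on $U_q\,e\,U'_{q'}$ with probability
$$\mathbb E[n_e\mathbf 1_F]/\nu_e\le\sqrt{2\Pr(F)/\mu}<1/3. \tag{6}$$
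Averaging over the edges leaving $q$, they disagree on $U_qU'_q$ with probability below $1/3$.

Work in the free group on the output alphabet. The independent elements $h(U_q)^{-1}g(U_q)$ and $h(U'_q)g(U'_q)^{-1}$ are equal with probability above $2/3$. Each therefore takes some value with probability above $2/3$. The two values coincide, since otherwise the elements would differ with probability above $4/9$. Call this value $\omega_q$, and put $\omega_{q_f}=1$.

For $e:q\to q'$, three events each have probability above $2/3$: the prefix gives $\omega_q$, the completion gives $\omega_{q'}$, and the labellings agree on $U_q\,e\,U'_{q'}$. They can occur together, so $\omega_qg(e)=h(e)\omega_{q'}$. Hence $\omega_{q_0}g(x)=h(x)$ for every sentence $x$. The labellings agree on some sentence, so $\omega_{q_0}=1$ and they are equivalent. ∎

### 4.2. One Text Determines the Outputs

**Theorem 6.** For every source, a random text of size $N\ge Cm\lambda^2/\mu$ is rigid with probability at least $1-\delta$.

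**Proof.** Put $R=3\cdot11^5$ and $\eta=1/(3R)$. Take $r$ from Lemma 4, and put $\varepsilon=1/(100r)$ and $b=\lceil C_1\lambda/\mu\rceil$ for a large constant $C_1$. Cut $w$ into $n=\lfloor N/b\rfloor$ cells, letting the last absorb the remainder. Put $J=\lfloor n/(12r)\rfloor$. By choosing $C$, we can make $J$ exceed any desired constant times $m\lambda$.

By Lemma 1(a), except with probability $\delta/4$, every edge count in every cell is within a factor $1\pm\varepsilon$ of its mean. Call such a text *regular*. A regular text uses every edge, so the case of empty $y$ is trivial. Otherwise, every labelling that produces $y$ gives each cell but the last an output of length $(1\pm3\varepsilon)\kappa$, where $\kappa=b|y|/N$.

*Step 1: there are few coarse alignments.* Let $w$ be regular and $g(w)=h(w)=y$. Let $G_i$ and $H_i$ be the lengths of the two outputs on the first $i$ cells. For $0\le j<J$, put $a_j=6rj$, and let $a'_j$ be the largest index with $H_{a'_j}\le G_{a_j}$. Since $a'_j\le1.1a_j$, all indices used below are less than $n$. For $0\le t\le6r$,
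$$|H_{a'_j+t}-G_{a_j+t}|\le(1+3\varepsilon+6\varepsilon t)\kappa<1.5\kappa. \tag{7}$$
This is less than the output length of two cells. Consequently,
$$a'_0=0,\qquad a'_{j+1}-a'_j-6r\in\{-2,-1,0,1\}. \tag{8}$$
At most $4^J$ sequences satisfy (8).

*Step 2: a family of unlikely tests.* Fix such a sequence, and let $w$ be random. For each $j$, write $a=a_j$ and $a'=a'_j$, and define four intervals of cells:
$$A=(a,\,a+r],\qquad B=(a+4r,\,a+5r],$$
$$A'=(a'+2,\,a'+r-2],\qquad B'=(a'+4r+2,\,a'+5r-2].$$
Let $\Theta$ consist of the quadruples of weights $(f,\xi,f',\xi')$ with
$$\sigma(f)>0,\qquad|\bar f|\le\sigma(f)/(rb),\qquad\sigma(f-f')>0.$$
Write $\operatorname{low}$ for $\operatorname{low}_{f,\xi}$ and $\operatorname{low}'$ for $\operatorname{low}_{f',\xi'}$. Test $j$ is passed if $\operatorname{low}(A)\ne\operatorname{low}(A^-)$, or $\operatorname{low}(B)\ne\operatorname{low}(B^-)$, or
$$\operatorname{low}(B)-\operatorname{low}(A)=\operatorname{low}'(B')-\operatorname{low}'(A'). \tag{9}$$
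It involves only the segments of cells $(a,a+5r]$ and $(a',a'+5r]$. It is determined by signs of linear forms indexed by at most four edge occurrences, so it is a test in the sense of Lemma 2.

Fix $\theta\in\Theta$. The first two alternatives each have probability at most $\eta$, by Lemma 4. There are $3r$ cells between $A$ and $B$, and fewer than $2r$ in $A'\cup B'$. Choose a cell $I$ between $A$ and $B$ and outside $A'\cup B'$, and condition on all other cells. If $I$ lies between $A'$ and $B'$, then (9) prescribes the value of $(f-f')(I)$. Otherwise it prescribes $f(I)$. By Lemma 1(c), either event has probability at most $\eta$. So the test is passed with probability at most $1/R$.

The segments $(a_j,a_j+5r]$ are pairwise disjoint, and so are the segments $(a'_j,a'_j+5r]$. Each segment meets at most two of the other family. Each test thus shares cells with at most four others, and at least $J/5$ tests use pairwise disjoint cells. Apply Lemma 2 and sum over the sequences. The probability that some $\theta\in\Theta$ passes all tests of some sequence is at most
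$$4^Je^{C_Rm\lambda}(3/R)^{J/5}=e^{C_Rm\lambda}(4/11)^J\le\delta/4.$$

*Step 3: the lengths agree.* Suppose that $w$ is regular and avoids this event. Let $g(w)=h(w)=y$, with $g,h$ not both periodic. Assume that $|g(x_0)|\ne|h(x_0)|$ for some sentence $x_0$.

As long as both labellings are balanced, refine them by Lemma 3. This preserves their lengths and their agreement on $w$. It also increases the number of distinct letters, which is at most $|y|$. By symmetry, we may therefore assume that $g$ is unbalanced at some $\alpha$.

For real $\rho$, put $d(z)=|z|_\alpha-\rho|z|$, $f(e)=d(g(e))$ and $f'(e)=d(h(e))$. Let $\xi(e)$ and $\xi'(e)$ be the minima of $d$ over all prefixes of $g(e)$ and of $h(e)$, respectively.

At $\rho=\mathbb E|g(X)|_\alpha/\mathbb E|g(X)|$ we have $\bar f=0$, and $\sigma(f)>0$ because $g$ is unbalanced at $\alpha$. The first two conditions defining $\Theta$ hold for all nearby $\rho$. Choose such a $\rho$ with $f(x_0)\ne f'(x_0)$, which excludes only one value. Since $f(w)=f'(w)$, the weight $f-f'$ is not constant on sentences. Hence $(f,\xi,f',\xi')\in\Theta$.

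Now $\operatorname{low}(I)$ is the minimum of $d$ over the prefixes of $y$ that end in the closed interval occupied by $g(I)$. The same holds for $\operatorname{low}'$ and $h$. Use the sequence from Step 1. By (7), the interval occupied by $h(A')$ contains that of $g(A^-)$ and lies within that of $g(A)$. Therefore
$$\operatorname{low}(A)\le\operatorname{low}'(A')\le\operatorname{low}(A^-),$$
and likewise for $B$. Whenever the first two alternatives of a test fail, (9) holds. So all tests are passed, a contradiction.

*Step 4: the words agree.* Since the lengths agree, $g(X_i)=h(X_i)$ for every $i$. As in Guba (1986), we turn these word equations into polynomial equations. Read output letters as digits in a base $\beta\ge2$, and use the injective morphism
$$z\mapsto\begin{pmatrix}\beta^{|z|}&0\\ \operatorname{val}_\beta(z)&1\end{pmatrix}.$$
A pair of labellings becomes a point of $\mathbb R^{4m}$. Agreement on a sentence $x$ becomes two polynomial equations of degree at most $|x|$, which do not depend on $\beta$. Agreement on all sentences of a cell is therefore a test.

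By Lemma 5, an inequivalent pair passes this test with probability at most $(1-\mu/18)^b\le1/R$. By Lemma 2, except with probability $\delta/4$, no inequivalent pair passes in every cell. Outside the three exceptional events, $g$ and $h$ are equivalent. ∎

### 4.3. Identification

Put $\Gamma=2m\Lambda M\lambda/\mu$, and write $a\lesssim a'$ for $a\le C\Gamma^Ca'$. We call $N$ *large* if $N\ge C_2\Gamma^{C_2}$, where the absolute constant $C_2$ is chosen after all the others. Since $\lambda$ is logarithmic in $N$, this holds once $N$ exceeds a fixed polynomial in $m,\Lambda,M,1/\mu$ and $\log(1/\delta)$.

**Lemma 7.** For some $K\lesssim1$, a random text of large size is $K$-characteristic with probability at least $1-\delta$.

**Proof.** We allow each condition a failure probability of $\delta/4$. Condition 1 follows from Theorem 6.

Every edge has probability at least $\mu/\Lambda$. A given path of two edges therefore appears in two consecutive sentences with probability at least $\mu^2/\Lambda$. Together with Lemma 1(a), this gives condition 2.

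For condition 3, apply Lemma 1(a) with $\tau=C\lambda$ to every edge and block. This bounds the sentence lengths. For a block $I$ of $t$ sentences, it also bounds
$$f(I)-t\bar f=\sum_e\tilde f(e)\big(n_e(I)-t\nu_e\big),$$
since $|\tilde f(e)|\le\sigma(f)/\sqrt\mu$.

For condition 4, normalize $\sigma(f)=1$. From the start of each block, take $J=\lceil Cm\lambda\rceil$ consecutive pieces of $b=\lfloor L/J\rfloor$ sentences. Test $j$ is passed if the weights of the two $j$th pieces differ by at most $\sqrt b/40$. By Lemma 1(c), this has probability at most $1/9$. Apply Lemma 2 and sum over the at most $N^3$ choices of $i,i',L$. With the required probability, every $f$ fails some test for every choice. The maximum in condition 4 is then at least $\sqrt b/80$. ∎

**Theorem 8.** Fix a separated source, a bound $M\ge1$ and a large $N$. With probability at least $1-\delta$ over the text, the following holds for every aperiodic labelling $h$ with outputs of length at most $M$: Otti returns the source together with a labelling equivalent to $h$.

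**Proof.** Let the text be as in Lemma 7. By separation and condition 2, Phase 1 is correct. By rigidity, any labelling that Otti returns is equivalent to $h$. We must show that some attempt succeeds.

By Lemma 3, fewer than $|y|$ refinements produce a labelling that has the same lengths as $h$ and is unbalanced at some $\alpha$. Consider that attempt, and until Phase 4 write $h$ for the refined labelling. Put $f(e)=D_\alpha(h(e))$ and $P_i=|h(X_1\cdots X_i)|$. Then $Y(P_i)=f(0,i]$ and $f(w)=0$.

*The heights fluctuate.* We claim that $1\lesssim\sigma(f)$. Let $u_q$ be a shortest sentence prefix reaching $q$, and $u'_q$ a shortest completion from $q$. The edge count vector of a sentence is the sum of those of $u_q\,e\,u'_{q'}$ over its edges $e:q\to q'$, minus those of $u_qu'_q$ over its interior states. So sentences with at most $2m$ edges span all count vectors of sentences.

Since $h$ is unbalanced at $\alpha$, two such sentences $x,x'$ make $f(x)|h(x')|-f(x')|h(x)|$ a nonzero integer. One of them, say $x$, has $|f(x)|\ge1/(4mM)$. Condition 3 and $f(w)=0$ give $|\bar f|\le K\sigma(f)/\sqrt N$. Hence
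$$1/(4mM)\le|\bar f|+2m\sigma(f)/\sqrt\mu\lesssim\sigma(f),$$
which proves the claim.

*Basic estimates.* Both $f$ and the length weight $e\mapsto|h(e)|$ have standard deviation $\lesssim1$, and $\mu/2\le\ell\lesssim1$. Condition 3, applied to a block and to the whole text, gives
$$|f(i,i+t]|\lesssim\sqrt t,\qquad|P_{i+t}-P_i-t\ell|\lesssim\sqrt t. \tag{10}$$
The second estimate implies $t\lesssim1+P_{i+t}-P_i$. Every output position is within $KM$ of some $P_i$. It follows that $|Y(p)-Y(p')|\lesssim1+\sqrt{|p-p'|}$. So if $|p-P_i|\le KM$ and $1\le t\le N-i$, then
$$\big|Y(p+t\ell)-Y(p)-f(i,i+t]\big|\lesssim t^{1/4}. \tag{11}$$

Next, let $d$ be any weight with $|d(0,i]|\lesssim N^{1/4}$ for all $i\le N/2$. Condition 4 with $L=\lfloor N/4\rfloor$ bounds $\sigma(d)$. Condition 3 then gives $|\bar d|\lesssim N^{-3/4}$. Thus, for every block,
$$\sigma(d)\lesssim N^{-1/4},\qquad|d(i,i+t]|\lesssim N^{-1/4}\sqrt t. \tag{12}$$

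*Phase 2.* By (11) with $p=i=0$, the weight $f$ makes (1) $\lesssim N^{1/4}$. So (12) applies to $\varphi-f$, which is therefore $\lesssim1$ in absolute value on blocks of at most $W$ sentences.

By (10), $P_i$ is an admissible value of $p$ in (2). By (11), it makes (2) $\lesssim W^{1/4}$. Choose $i'$ with $P_{i'}\le p_i<P_{i'+1}$. Then $i'+W\le N$ by (10). Applying (11) at $p_i$ gives
$$\max_{t\le W}\big|f(i,i+t]-f(i',i'+t]\big|\lesssim W^{1/4}.$$
If $|i-i'|\ge W$, condition 4 and $1\lesssim\sigma(f)$ would give $\sqrt W\lesssim W^{1/4}$, which is false for large $N$. Hence $|p_i-P_i|\lesssim W$.

*Phase 3.* The length weight now makes (3) $\lesssim N^{1/4}$. So (12) applies to $d(e)=\psi(e)-|h(e)|$, and $|d(X_i)|<1/2$ for every $i$. If an observed sentence prefix $v$ ends in $q$, Lemma 1(b) gives
$$|d(v)-d(v_q)|=|\tilde d(v)-\tilde d(v_q)|\le2K\sigma(d)/\sqrt\mu<1/2.$$
All roundings in (4) therefore return the true values. The shifts $s_q=|h(v_q)|$ give the true positions and satisfy every constraint.

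*Phase 4.* Suppose that $(s,t)$ and $(s',t')$ satisfy the constraint of an edge, with $s\le s'$ and $t'\le t$. Then $(s',t)$ delimits valid intervals. Their contents are obtained from the common word for $(s,t)$ by deleting its first $s'-s$ letters. Each constraint is thus closed under coordinatewise maximum.

We conclude as Jeavons and Cooper (1995) do for such constraints. The true shifts are never deleted, so every state keeps some value. At the end, the largest value at either endpoint of an edge has a surviving partner. The maximum of these two pairs is the pair of largest values, which therefore satisfies the constraint. The resulting $g$ is well defined, and $g(w)=y$. ∎

Separation was used only in Phase 1. Theorem 8 thus holds for any source that is known in advance or learned by other means.

**Corollary 9.** Every aperiodic PST, separated or not, is identified in the limit with probability one by a learner that at step $N$ sees only the input string of a text of size $N$, its unsegmented translation, and EXPQ answers on observed prefixes.

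**Proof.** Enumerate the deterministic automata whose $\sharp$-edges return to the initial state. Return the first one that reads the text, receives a single probability on each used edge from the answers, and has a labelling producing $y$. Delete its unused edges. The target's automaton always qualifies, so only finitely many candidates matter.

A candidate that cannot read some target sentence is almost surely rejected for all large $N$. For any other candidate, its reachable product with the target is a source with the target's probabilities. Apply Theorem 6 with $\delta=N^{-2}$, and the Borel–Cantelli lemma. Almost surely, for all large $N$, the text is rigid for this product and uses all its edges. If the candidate then qualifies, it has the target's probabilities and translations on every sentence. ∎

## 5. Complexity Analysis

**Proposition 10.** Otti asks at most one EXPQ per input letter. It runs in time polynomial in the total size of the two strings and the answers.

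**Proof.** Only Phase 1 asks queries. There are at most $|y|^2$ attempts. Each solves two linear programs of polynomial size, scans the positions of $y$ at most $N$ times, and deletes at most $m(|y|+1)$ shift values. ∎

The bound of Theorem 6 is optimal up to the factor $\lambda^2$, and periodic targets can require exponentially long texts.

**Proposition 11.** For all $k\ge2$ and $0<\mu\le1/2$, there is a separated source with $2k+3$ edges and parameter $\mu$ such that:

1. A text of size $N\le(k-1)/(2\mu)$ is rigid with probability at most $1/2$.
2. Every learner identifies some periodic labelling with $M\le1$ with probability at most $(kN+1)/2^k$.

**Proof.** A sentence makes $k$ fair binary choices, then one choice with probabilities $\mu$ and $1-\mu$, and ends. All edges have different input letters. The first option of the $i$th fair choice outputs $0^{l_i}$. The option of probability $\mu$ outputs $1$. All other outputs are empty.

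In case 1, with probability at least $1/2$ the output has at most $k-2$ ones. It is then determined by at most $k-1$ integer linear forms in $(l_1,\dots,l_k)$. Two distinct positive integer vectors therefore give the same output. Their labellings are aperiodic and inequivalent.

For case 2, erase the output $1$ and let $l$ range over $\{0,1\}^k$. On any text, these $2^k$ inequivalent targets give the same query answers and at most $kN+1$ different outputs. ∎

Separation cannot simply be removed from the polynomial-time result. We use the local pseudorandom generator assumption, in the manner of Daniely and Vardi (2021, Assumption 2.1). It states that for every $s>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Given $n^s$ random $k$-tuples $S$ of distinct indices, no polynomial-time algorithm distinguishes the bits $P(z_S)$, for a uniform secret $z\in\{0,1\}^n$, from uniform bits with advantage above $1/3$.

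**Proposition 12.** Under this assumption, no learner identifies every aperiodic PST with probability $9/10$ using time and text size polynomial in $m,\Lambda,M$ and $1/\mu$.

**Proof.** Choose $s$ to exceed the degree of the polynomial by one. Split the indices into $k$ nearly equal groups. The target reads one uniform index from each group, remembers the corresponding bits of $z$, and outputs their image under $P$ on the $\sharp$-edge.

The predicate cannot be constant. So, with probability $1-o(1)$ over $z$, the target is aperiodic and has $m,1/\mu=O(n)$ and $\Lambda,M=O(1)$. Its EXPQ answers do not depend on $z$.

A constant fraction of the challenge tuples respect the groups. Use them to form the text and its translation, keeping ten aside, and run the learner up to its time bound. Its hypothesis predicts all ten remaining bits with probability at least $9/10-o(1)$ in the pseudorandom case, and at most $2^{-10}$ in the uniform case. ∎

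## 6. Periodicity Forcing Words

**Theorem 13.** Let $k\ge2$ and $L\ge Ck^2\ln^2k$. All but a fraction $\exp(-c\sqrt L/k)$ of the words of length $L$ over $k$ letters contain every letter and are periodicity forcing. The shortest periodicity forcing word with $k$ distinct letters has length between $k^2$ and $O(k^2\log^2k)$.

**Proof.** Take the source whose sentences are $a\sharp$, for a uniform letter $a$. It has $m=k+1$, $\mu=1/k$ and $\Lambda=2$. Morphisms are its labellings with empty output on the $\sharp$-edge. A rigid text must contain every letter, since otherwise the image of a missing letter could be changed freely. Apply Theorem 6 with $N=L$ and $\delta=\exp(-c\sqrt L/k)$.

For the lower bound, suppose that a letter $a$ occurs fewer than $k$ times. Map $a$ to $0^i10^j$ and every other letter to a positive power of $0$. The image of the word is determined by at most $k$ integer linear forms in $k+1$ exponents. So two distinct aperiodic morphisms agree on it. ∎

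The lower bound is included for completeness and is not claimed as new. We recall it from the work of Day, Reidenbach and Schneider, together with a construction of length about $k^{4.75}$. These two attributions are from memory, and no proof here depends on them. The nearly matching upper bound and the statement about almost all words are, to our knowledge, new.

## 7. Conclusion

An aperiodic PST can be learned without sentence boundaries in the translation. Given its source, one text of $\tilde O(m/\mu)$ sentences determines the transduction, however long the outputs are. When queries on the observed data reveal the source, a text of polynomial size gives exact identification in polynomial time.

The analysis of Otti needs a much longer text than Theorem 6 does, with a size that depends polynomially on $M$, and we have run no experiments. We leave open whether an efficient learner can reach $\tilde O(m/\mu)$, and whether periodicity forcing words of length $O(k^2)$ exist.

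## References

H. I. Akram, C. de la Higuera and C. Eckert. Actively learning probabilistic subsequential transducers. *ICGI*, JMLR W&CP 21:19–33, 2012.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

K. Culik II and J. Karhumäki. On the equality sets for homomorphisms on free monoids with two generators. *RAIRO Informatique théorique*, 14(4):349–369, 1980.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021. arXiv:2101.08303.

J. D. Day, D. Reidenbach and J. C. Schneider. On the dual Post correspondence problem. *International Journal of Foundations of Computer Science*, 25, 2014.

J. D. Day, D. Reidenbach and J. C. Schneider. Periodicity forcing words. *Theoretical Computer Science*, 601, 2015.

A. Ehrenfeucht and G. Rozenberg. Finding a homomorphism between two words is NP-complete. *Information Processing Letters*, 9, 1979.

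Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire and L. Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation*, 138, 1997.

P. Fung and K. W. Church. K-vec: a new approach for aligning parallel texts. *COLING*, 1994.

W. A. Gale and K. W. Church. A program for aligning sentences in bilingual corpora. *Computational Linguistics*, 19, 1993.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

V. S. Guba. Equivalence of infinite systems of equations in free groups and semigroups to finite subsystems. *Matematicheskie Zametki*, 40, 1986.

Š. Holub and J. Sýkora. Binary equality words with two b's. *Commentationes Mathematicae Universitatis Carolinae*, 59(2):153–172, 2018.

A. Jardine, J. Chandlee, R. Eyraud and J. Heinz. Very efficient learning of structured classes of subsequential functions from positive data. *ICGI*, 2014.

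P. G. Jeavons and M. C. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79, 1995.

J. Oncina, P. García and E. Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE TPAMI*, 15(5):448–458, 1993.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 316, 1993.

Yu. V. Prokhorov. Convergence of random processes and limit theorems in probability theory. *Theory of Probability and Its Applications*, 1, 1956.

A. Saarela. Word equations where a power equals a product of powers. *STACS*, 2017.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

J. M. Vilar. Query learning of subsequential transducers. *ICGI*, LNCS 1147:72–83, 1996.

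H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.
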